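# The Size of Concept Classes of Given Strong Statistical Query Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon [17] characterized strong learnability in the Statistical Query model by the strong SQ dimension. We ask for the analogue of Sauer's lemma: how many well-separated concepts can a class of strong SQ dimension $d$ contain? Known arguments give $\exp(O(d^2\log d))$. We show that the answer is $\exp(d^{3/2+o(1)})$. Consequently, $3/2$ is the exact exponent of $d$ in the worst-case number of random examples needed to learn such a class. The bound comes from a Ramsey theorem for Euclidean spaces of arbitrary dimension: any $\exp((k/\tau)^{o(1)}\sqrt k/\tau)$ vectors in the unit ball include $k$ whose pairwise inner products agree up to $\tau$. The order $\sqrt k/\tau$ is optimal for $k\le 1/(16\tau^2)$, whereas arbitrary colorings require order $k/\tau$.

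## 1 Introduction

In Kearns' Statistical Query (SQ) model [15], a learner sees approximate expectations instead of examples. For a fixed distribution, Blum et al. [6] showed that weak learning is governed by the largest number of almost orthogonal concepts. Simon [17] showed that strong learning is governed by the same quantity, maximized over nontrivial subclasses that are shifted by their average. He called it the strong SQ dimension.

Simon's learner halves the version space repeatedly, so his upper bound contains the factor $\log|\mathcal F|$. How large can this factor be in terms of the dimension $d$ itself? For the VC dimension, Sauer's lemma answers the corresponding question. For the strong SQ dimension, the extremal problem does not seem to have been posed. We solve it up to a factor $d^{o(1)}$: if near-duplicates are counted once, the largest possible value is $d^{3/2+o(1)}$.

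The closest earlier work is by Szörényi [19], who recast the dimension in terms of concepts with nearly equal pairwise correlations. Feldman [11] and Brukhim et al. [7] gave further characterizations. These papers bound the number of queries, and hence implicitly the size of the class. To our knowledge, the best exponent that follows from them is 2. This is also what Ramsey's theorem gives when correlations are treated as arbitrary colors. Our improvement uses the positive semidefiniteness of the correlation matrix.

*Origin of the tools:* We decompose distributions at small information cost, in the spirit of Austin [3] and Eldan [9], using the link between strong data processing and auxiliary variables from [2]. Lemma 2(c) iterates the proximal sampler of [16]. Lemma 4 is a polynomial version of Fathi's estimates via higher-order Stein kernels [10]. Appell polynomials also appear in recent work on Poincaré constants [4], and their diagram formula is classical [12]. Cumulants of Gram kernels were recently used for general Ramsey numbers in [20]. The rank argument in Lemma 9 is standard [1].

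*Structure of the paper:* Section 2 fixes notation and lists the facts that we quote. Section 3 derives the quadratic bound. Section 4 states and proves the main result.

## 2 Definitions and Notations

*Concept Classes:* A concept class $\mathcal F$ is a set of $\pm1$-valued functions on a finite domain with distribution $D$. The correlation of two functions is $\langle f,g\rangle=\mathbb E_D[fg]$. We identify functions that agree $D$-almost everywhere, so concepts are unit vectors in a Euclidean space. A class is *$\varepsilon$-separated* if distinct members have correlation at most $1-4\varepsilon$. The size of the largest $\varepsilon$-separated subclass is $\mathrm{PNum}_{\mathcal F}(\varepsilon)$.

*The SQ Model and its Dimensions:* We follow [17], with all functions of norm at most 1 as queries and hypotheses. A query $h$ returns its correlation with the target up to the tolerance $\tau$. The number of queries needed to find a hypothesis of correlation at least $\gamma$ with the target is $\mathrm{SLC}_{\mathcal F}(\tau,\gamma)$.

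For a set $\mathcal G$ of functions, $\mathrm{SQDim}_{\mathcal G}$ is the largest $d$ such that $d$ distinct members have pairwise correlations of absolute value below $1/(d-1)$. A subclass $\mathcal F'$ is *$\gamma$-nontrivial* if no hypothesis has correlation at least $\gamma$ with at least half of its members. Let $B_{\mathcal F'}$ be the average of $\mathcal F'$. The *strong SQ dimension* is
$$\mathrm{SQDim}^*_{\mathcal F}(\gamma)=\sup\{\mathrm{SQDim}_{\mathcal F'-B_{\mathcal F'}}:\ \mathcal F'\subseteq\mathcal F\text{ is $\gamma$-nontrivial}\},$$
with default value 1.

*Notations and Facts from Probability:* The random vectors $X,Y,H$ have finite support. The vectors $G,G'$ are independent of everything else and have the standard Gaussian law $\Gamma$. If $X$ has law $\nu$, then $\tilde\nu$ is the law of $X+G$. We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\|\cdot\|_p$ for $L^p$-norms. Relative entropy, mutual information and quadratic Wasserstein distance are $\mathrm{KL}$, $I$ and $W_2$. Constants $c,C>0$ may depend on the orders of the tensors and moments involved, but never on the ambient dimension. We use the following facts.

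- **(F1)** (Talagrand, Gross; see [13].) If $R$ has density $p$ with respect to $\Gamma$, then $W_2^2(R,G)\le2\,\mathrm{KL}(R\|G)\le\mathbb E|\nabla\ln p(R)|^2$. We call $\nabla\ln p(R)$ the *score* of $R$.
- **(F2)** (See [13].) A law $q$ *satisfies* (T) if $W_2^2(p,q)\le8\,\mathrm{KL}(p\|q)$ for all $p$. This is preserved by products and 1-Lipschitz images. For $U\sim q$, it implies the Poincaré inequality $\mathrm{Var}\,\varphi(U)\le4\,\mathbb E|\nabla\varphi(U)|^2$ and the bound $\mathbb Ee^{\langle\theta,U-\mathbb EU\rangle}\le e^{2|\theta|^2}$.
- **(F3)** ([14].) $\mathrm{KL}(\sqrt sX+G\|G)=\frac12\int_0^s\mathbb E\big|\mathbb E[X\mid\sqrt rX+G]\big|^2dr$, and the integrand is nondecreasing.
- **(F4)** ([18].) Let $S^t$ be the closed $t$-neighborhood of $S$. If $p(S)\le q(S^t)+\beta$ for all closed $S$, then $p$ and $q$ can be coupled within distance $t$ with probability at least $1-\beta$.
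- **(F5)** ([8].) A martingale $N$ starting at 0, with increments $\xi_t$ whose conditional variances sum to $V$, satisfies $\mathbb E|N|^p\le C(\mathbb EV^{p/2}+\sum_t\mathbb E|\xi_t|^p)$ for $p\ge2$.

## 3 Known Bounds on the Size of a Class

**Definition 1 (Equicorrelated Sets).** A set of vectors is *$\tau$-equicorrelated* if the inner products of its distinct members lie in an interval of length $\tau$.

The relevance of such sets was observed by Szörényi [19]. We need it in the following form.

**Lemma 1.** *Let $d=\mathrm{SQDim}^*_{\mathcal F}(1-\varepsilon)$ and $k=4d+1$. No $\varepsilon$-separated subclass of size $k$ is $(1/k)$-equicorrelated.*

*Proof.* Suppose that $\mathcal F'$ is such a subclass. If a hypothesis has correlation at least $1-\varepsilon$ with $f$ and $f'$, then $\langle f,f'\rangle\ge2(1-\varepsilon)^2-1>1-4\varepsilon$. Thus $\mathcal F'$ is $(1-\varepsilon)$-nontrivial. Its correlation matrix is $(1-b)I+b\mathbf 1\mathbf 1^\top$, for some $|b|\le1$, up to entrywise errors $1/(2k)$. After the shift by $B_{\mathcal F'}$, the off-diagonal entries have absolute value at most $(1-b)/k+2/k<1/d$. Hence the dimension exceeds $d$, a contradiction. □

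Color pairs by their correlation, using $r=\lceil2/\tau\rceil$ colors. By Ramsey's theorem, any $r^{rk}$ vectors in the unit ball include a $\tau$-equicorrelated set of size $k$. Lemma 1 now gives
$$\ln\mathrm{PNum}_{\mathcal F}(\varepsilon)=O(d^2\log d).$$
For general colorings, $2^{crk}$ points are necessary, as products of random colorings show. The query bounds in [19] and [7] have the same order $k/\tau$. (The exponent $1.5$ in [7] refers to a different dimension, for which $\tau$ is of order $k^{-1/2}$.)

## 4 The Exponent 3/2

The proof of Ramsey's theorem picks vectors one at a time and lets each dictate a color. We shall keep the same color at every step. The obstacle is that conditioning moves the average of the remaining vectors, and the available colors move with it. We overcome this in three stages:

- We pass to a distribution under which inner products are either small or nearly Gaussian.
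- In the second case, we show that a vector can be conditioned to be almost orthogonal to another one at almost no change of its mean.
- After each conditioning, we restore the Gaussian behavior by a random decomposition. The resulting displacements form martingales, so $k$ of them disturb an inner product by about $\sqrt k$ rather than $k$.

### 4.1 Main Result

**Theorem 1.** *For every $\delta>0$ there is $C_\delta$ such that, for all $\mathcal F$, $D$ and $0<\varepsilon\le1/2$,*
$$\ln\mathrm{PNum}_{\mathcal F}(\varepsilon)\le C_\delta\cdot\mathrm{SQDim}^*_{\mathcal F}(1-\varepsilon)^{3/2+\delta}.$$
*Conversely, for all large $d$ there is a $(1/8)$-separated concept class with $\ln|\mathcal F|\ge cd^{3/2}$ and $\mathrm{SQDim}^*_{\mathcal F}(\gamma)\le d$ for every $\gamma$.*

By Lemma 1, the upper bound is the case $\tau=1/k$ of the next theorem.

**Theorem 2.** *Let $\delta>0$, $k\ge2$ and $0<\tau\le1$. Every finite subset $P$ of a Euclidean unit ball with*
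$$\ln|P|\ge C_\delta\,(k/\tau)^\delta\cdot\sqrt k/\tau$$
*has a $\tau$-equicorrelated subset of size $k$. For $C\le k\le1/(16\tau^2)$, some $P$ with $\ln|P|\ge c\sqrt k/\tau$ has none.*

Packing numbers control sample complexity under a fixed distribution [5]. Thus $O(d^{3/2+\delta}/\varepsilon)$ random examples suffice for error $O(\varepsilon)$, and $\Omega(d^{3/2})$ can be necessary for constant error. For statistical queries we obtain:

**Corollary 1.** *Let $d=\mathrm{SQDim}^*_{\mathcal F}(1)$ and $0<\varepsilon\le1$. Then $\mathrm{SLC}_{\mathcal F}(c\varepsilon/d^2,1-\varepsilon)\le C_\delta d^{3/2+\delta}$. For all large $d$, some class of dimension at most $d$ has $\mathrm{SLC}_{\mathcal F}(\tau,7/8)\ge cd^{3/2}/\ln(2+1/\tau)$ for every $\tau$.*

### 4.2 A Detour on Regular Distributions

Put
$$\Delta(X)=\mathrm{KL}(X+G\|G),\qquad e(X)=\mathbb E\big|\mathbb E[X\mid X+G]\big|^2 .$$
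We write $\Delta(X|W)$ and $e(X|W)$ for these quantities under the conditional law given $W$. For $0\le\theta\le1$,
$$\begin{gathered}\Delta(\theta X)\le\theta^2\Delta(X),\qquad e(\theta X)\le e(X),\\ e(X/2)\le\Delta(X)\le e(X)/2,\qquad \Delta(X/2)\le W_2^2(X+G,G).\end{gathered}\tag{1}$$
All but the last inequality follow from (F3). For the last, couple $X+G$ and $G$ optimally, halve both, add $\frac{\sqrt3}2G'$, and use the convexity of KL.

**Definition 2 (Regular and Concentrated Vectors).** A vector $X$, or its law $\mu$, is *$K$-regular* if $\mathrm{KL}(\tilde\nu\|\tilde\mu)\le\mathrm{KL}(\nu\|\mu)/K$ for all $\nu$. It is *concentrated* if $\tilde\mu$ satisfies (T).

If $X$ is concentrated, then by (F2) so is $\theta X$ for $0\le\theta\le1$, and $\mathrm{Cov}\,X\preceq3I$.

**Lemma 2.**

*(a) For every $X$ and $K$ there is a finite-valued $W$ such that $X$ is $K$-regular given each value of $W$, and $I(X;W)\le K\,I(X+G;W)$.*

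*(b) There is a finite-valued $W$ such that $X/4$ is 8-regular given each value of $W$, and both $I(X;W)$ and $\mathbb E\,e(X/4|W)$ are at most $e(X)$.*

*(c) Every 4-regular vector is concentrated.*

*Proof.* (a) Let $\Phi(\nu)$ be $K\Delta(\nu)$ plus the Shannon entropy of $\nu$. For a decomposition $\mu=\mathbb E\mu_W$ of the law of $X$,
$$\mathbb E\Phi(\mu_W)-\Phi(\mu)=K\,I(X+G;W)-I(X;W).$$
As $\Phi$ is continuous on a simplex, a finite decomposition maximizes this quantity, and the maximum is nonnegative. For $\nu\ll\mu_w$ and small $t$, splitting $\mu_w=t\nu+(1-t)\nu_t$ gains at least
$$t\big(K\,\mathrm{KL}(\tilde\nu\|\tilde\mu_w)-\mathrm{KL}(\nu\|\mu_w)\big)-O(t^2)$$
on that component. Maximality forces $\mu_w$ to be $K$-regular.

(b) Apply (a) to $X/4$ with $K=8$. Then
$$I(X;W)\le8\,\mathbb E\Delta(X/4|W)\le\tfrac12\mathbb E\Delta(X|W)\le\tfrac12\big(\Delta(X)+I(X;W)\big).$$
Hence $I(X;W)\le\Delta(X)$ and $\mathbb E\Delta(X|W)\le2\Delta(X)$. Now use (1).

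(c) Let $\mathrm{KL}(p\|\tilde\mu)=s$. Draw $U\sim p$, and then draw $X$ from the posterior under $\mu$ given $X+G=U$. Let $\nu$ be the resulting law of $X$. The chain rule gives
$$s=\mathrm{KL}(\nu\|\mu)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U|X)\,\|\,N(X,I)\big).$$
So $W_2^2(p,\tilde\nu)\le2s$ by (F1), and $\mathrm{KL}(\tilde\nu\|\tilde\mu)\le s/4$. Repeat with $\tilde\nu$ in place of $p$. The laws $\nu$ converge to $\mu$, whence $W_2(p,\tilde\mu)\le\sqrt{2s}\,(1+\frac12+\frac14+\cdots)$. □

Let $\Lambda(\theta)=\ln\mathbb Ee^{\langle\theta,U\rangle}$. The *cumulants* and *Appell polynomials* of a random vector $U$ are the symmetric tensors
$$\kappa_j(U)=\nabla^j\Lambda(0),\qquad A_j^U=\nabla_\theta^j\,e^{\langle\theta,U\rangle-\Lambda(\theta)}\big|_{\theta=0}.$$
The generating function shows that, for $j\ge1$,
$$\mathbb EA_j^U=0,\qquad\mathbb E[A_j^{X+G}\mid X]=A_j^X,\qquad\mathbb E[X\otimes A_j^X]=\kappa_{j+1}(X).$$
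For symmetric $T$, the gradient of $\langle T,A^U_j\rangle$ with respect to $U$ is $j\,T(A^U_{j-1},\cdot)$. A *flattening* of a tensor is the matrix obtained by splitting its slots into two nonempty groups.

**Lemma 3.** *Let $X$ be centered and concentrated.*

*(a) $\|\langle T,A_j^X\rangle\|_2\le\|\langle T,A_j^{X+G}\rangle\|_2\le C|T|$.*

*(b) For $j\ge2$, we have $|\kappa_j(X)|^2\le Ce(X)$, and all flattenings of $\kappa_j(X)$ have operator norm at most $C$.*

*Proof.* Part (a) follows from Jensen's inequality and $j$ applications of the Poincaré inequality. For the first bound in (b), apply (a) to each coordinate of the first slot in $\kappa_j=\mathbb E\big[\mathbb E[X|X+G]\otimes A_{j-1}^{X+G}\big]$.

By (a), the matrices $\mathbb E[A_a^X\otimes A_b^X]$ have bounded operator norm. Their generating function is $\exp(\Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta'))$. Expanding its logarithm expresses each flattening as a fixed linear combination of tensor products of these matrices, symmetrized on either side. □

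**Lemma 4.** *Let $U$ be the image of $X+G$ under a linear contraction, where $X$ is concentrated. Let $\Xi$ be a centered random vector and $V=\rho U+\sqrt{1-\rho^2}\,G'$, with $0<\rho\le1/2$. For every $J\ge1$,*
$$\|\mathbb E[\Xi\mid V]\|_2\le C\Big(\sum_{1\le j<J}\rho^j\,\big|\mathbb E[\Xi\otimes A_j^U]\big|+\rho^J\|\Xi\|_2\Big).$$

*Proof.* Put $a(V)=\mathbb E[\Xi|V]$ and $\varphi(U)=\mathbb E[a(V)|U]$. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give $\|\nabla^j\varphi(U)\|_2\le C\rho^j\|a\|_2$. Write
$$\varphi(U)=\sum_{j<J}\frac1{j!}\langle\mathbb E\nabla^j\varphi(U),A_j^U\rangle+R(U).$$
The derivatives of $R$ of order below $J$ have mean zero, and $\nabla^JR=\nabla^J\varphi$. Iterating the Poincaré inequality gives $\|R\|_2\le C\rho^J\|a\|_2$. Insert the expansion into $\|a\|_2^2=\mathbb E\langle\Xi,\varphi(U)\rangle$ and apply Cauchy–Schwarz. □

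For centered $Y$ with covariance $\Sigma$, define the *Wick powers* $Y^{[j]}=\nabla_\theta^je^{\langle\theta,Y\rangle-\theta^\top\Sigma\theta/2}|_{\theta=0}$. The next lemma controls all orders at once.

**Lemma 5.** *Let $Y$ be centered and concentrated, $|g|\le1$ and $0<r\le1/200$. Then, with an absolute constant $C$,*
$$\sum_j\frac{r^{2j}}{j!}\big|\mathbb E\,g(Y)Y^{[j]}\big|^2\le Ce^{Cr^6e(Y)},\qquad\sum_j\frac{r^{2j}}{j!}\big|\mathbb E\,g(Y)Y^{\otimes j}\big|^2\le Ce^{Cr^4e(Y)}.$$

*Proof.* Take $(S,J)=(\Sigma,2)$ for the first bound and $(S,J)=(0,1)$ for the second. Let $p$ be the density of $rY+(I-r^2S)^{1/2}G$ with respect to $\Gamma$. Weighting by $g(Y)$ yields a function $p_g$ with $|p_g|\le p$. By Parseval's identity for Hermite polynomials, the sum in question equals $\int p_g^2\,d\Gamma$. It therefore suffices to bound $\int p^2\,d\Gamma$.

The score of $U=(I+S)^{-1/2}(Y+G)$ is
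$$\Xi=(I+S)^{1/2}\big(\mathbb E[Y|U]-S(I+S)^{-1}(Y+G)\big).$$
If $S=\Sigma$, the subtracted term is the projection of $\mathbb E[Y|U]$ onto the linear functions of $U$, so $\mathbb E[\Xi\otimes U]=0$. In both cases, $\mathbb E\Xi=0$ and $\|\Xi\|_2^2\le4e(Y)$.

Put $\eta=100r$. The vector $R=\eta U+\sqrt{1-\eta^2}\,G'$ has score $\eta\,\mathbb E[\Xi|R]$, and its law $q$ satisfies (T). By Lemma 4 and (F1),
$$W_2(q,\Gamma)\le w:=1+Cr^{J+1}\sqrt{e(Y)}.$$

Let $t\ge w$. If $q(S_1),\Gamma(S_2)\ge e^{-t^2}$, the conditioned measures are at $W_2$-distance at most $\sqrt8t+w+\sqrt2t<6t$. Hence $\mathrm{dist}(S_1,S_2)<6t$, and (F4) applies with distance $6t$ and $\beta=e^{-t^2}$. For each $\ell\ge1$ we obtain a measure $q_\ell\le q$, of mass at least $1-e^{-\ell^2w^2}$, that can be moved onto a submeasure of $\Gamma$ by displacements of length at most $6\ell w$. Let $q_0=0$. The measure $q'_\ell=(q_\ell-q_{\ell-1})_+$ can be moved likewise and has mass at most $e^{-(\ell-1)^2w^2}$. Moreover $q\le\sum_\ell q'_\ell$.

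Put $B=(I+S)^{1/2}/100$. The Markov kernel $\mathcal K:x\mapsto N(Bx,I-B^2)$ preserves $\Gamma$ and maps $q$ to $p\,\Gamma$. Its densities satisfy $\int\mathcal K(x)^2/\mathcal K(x')\le e^{|x-x'|^2/2000}$. By Cauchy–Schwarz along the transport plan,
$$\int\Big(\frac{d\mathcal Kq'_\ell}{d\Gamma}\Big)^2d\Gamma\le e^{-(\ell-1)^2w^2+\ell^2w^2/50}.$$
The triangle inequality in $L^2(\Gamma)$ now gives $\int p^2\,d\Gamma\le Ce^{w^2}$. □

### 4.3 Proof of the Main Result

Lemmas 6, 7 and 8 carry out the three stages announced above, and Lemma 9 supplies the extremal classes.

Fix $0<\alpha<1$. From now on, constants may depend on $\alpha$, and $k$ is sufficiently large. The number $Z$ satisfies $2\le Z\le k^C$, and $\rho=k^{-\alpha}$.

**Lemma 6.** *Let $P$ consist of vectors of squared norm at most $Z$, with $\ln|P|>2Z+2$. Let $J\ge2$ be a constant with $\rho^{2J}Z\le1$. There is a random $f\in P$, with no atom heavier than $1-1/Z$, such that $X=\rho(f-\mathbb Ef)/16$ satisfies one of the following:*

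*(I) $|\kappa_j(X)|^2\le k^{1+\alpha}$ for $2\le j\le J$.*

*(II) $X$ is 8-regular, $n:=|\mathrm{Cov}\,X|^2\ge ck^{1+\alpha}$, and $e(X)\le Cn$.*

*Proof.* Apply Lemma 2(b) to the uniform distribution on $P$. Some component has entropy at least $\ln|P|-Z>\frac12\ln|P|+1$, and therefore no atom heavier than $1/2$. Let $f$ have this law, and put
$$X_1=(f-\mathbb Ef)/4,\qquad Y=\rho X_1,\qquad v=\max_{2\le j\le J}|\kappa_j(Y)|^2.$$
If $v\le k^{1+\alpha}$, then (I) holds. Assume otherwise.

Lemma 4 with $\Xi=X_1$ gives $e(\sqrt2Y)\le Cv$. Put $V=Y+G$ and $e_V=e(Y|V)\le Z$. The sum of $Y+G$ and $Y+G'$ is a sufficient statistic for the pair, so
$$\mathbb Ee_V=e(\sqrt2Y)/2\le Cv.$$

**Claim.** There is a symmetric matrix $M=M(V)$ such that, for every fixed even $p$,
$$\mathbb E\,Y^\top MY\ge v/2,\qquad\mathbb E|M|^2\le Cv,\qquad\mathbb E\,\mathrm{tr}M^p\le Cv\rho^{2p-4}.$$

Write $\kappa_i=\kappa_i(Y)=\rho^i\kappa_i(X_1)$. By Lemma 3, its flattenings have norm at most $C\rho^2$. Let $j$ attain $v$, and take $M=\kappa_j(\cdot,\cdot,A_{j-2}^V)$. The second bound follows from Lemma 3(a).

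For the first bound, $\mathbb E[Y\otimes Y\otimes A_{j-2}^V]$ is the derivative of order $j-2$ of $\nabla^2\Lambda+\nabla\Lambda\otimes\nabla\Lambda$ at zero, where $\Lambda$ belongs to $Y$. It equals $\kappa_j$ plus boundedly many terms $\kappa_a\otimes\kappa_{j-a}$ with $2\le a\le j-2$. Its inner product with $\kappa_j$ is at least $v-C\rho^2v$.

For the third bound, the joint moments of $p$ Appell polynomials of $V$ have generating function $\exp(\Lambda_V(\sum_i\theta_i)-\sum_i\Lambda_V(\theta_i))$. Thus $\mathbb E\,\mathrm{tr}M^p$ is a sum of boundedly many tensor networks. Each consists of a cycle of $p$ copies of $\kappa_j$, together with cumulants of $V$ that are each attached to at least two different copies.

Order the copies along the cycle, and insert each cumulant of $V$ directly after its first neighbor. Every tensor except the first and last now has both an earlier and a later neighbor. When the network is contracted in this order, each such tensor acts through one of its flattenings. The value is therefore at most $C|\kappa_j|^2\rho^{2(p-2)}$. This proves the claim.

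With $p=2J+4$ we get
$$\mathbb E\big[\|M\|_{op}\,e_V\big]\le\rho\,\mathbb Ee_V+Z\rho^{1-p}\,\mathbb E\,\mathrm{tr}M^p\le C\rho v.$$
Comparing expectations, we find a value of $V$ for which
$$\mathbb E[Y^\top MY\mid V]-16\|M\|_{op}\,e_V\ge c\,(v+e_V+|M|^2).$$
Condition on this value and apply Lemma 2(b) to $Y$. The components have mean squared expectation $\mathbb E|\mathbb E[Y|W]|^2\le16\,\mathbb E\,e(Y/4|W)\le16e_V$. Consequently,
$$\mathbb E\langle\mathrm{Cov}(Y|W),M\rangle\ge2c|M|\sqrt{v+e_V}>0.$$
By Cauchy–Schwarz, $\mathbb E|\mathrm{Cov}(Y|W)|^2\ge4c^2\,\mathbb E[v+e(Y/4|W)]$. Some component satisfies this inequality without the expectations. Under that component, the centered vector $Y/4$ satisfies (II).

Finally, an atom of mass $1-\beta$ would give $1\le\mathrm{tr}\,\mathrm{Cov}\,X\le\beta Z$. □

We record a consequence of the subgaussian bound in (F2). Let $Y$ be centered and concentrated, $|u|=1$, $0\le g\le k^C$ and $n\le k^C$. Truncation at $C\sqrt{\ln k}$ gives
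$$\mathbb E\big[|\langle u,Y\rangle|^p\,g(Y)\big]\le C(\ln k)^{p/2}\,(\mathbb Eg+1/n).\tag{2}$$

**Lemma 7.** *Let $Y,H$ be independent, centered and concentrated, with squared norms at most $Z$. Suppose that $n\ge k$, that $e(Y),e(H)\le Cn$, and that $\langle\mathrm{Cov}\,Y,\mathrm{Cov}\,H\rangle\ge cn$. Then there is a function $K(y,h)\in[0,k^C]$, vanishing for $|\langle y,h\rangle|>\sqrt k$, such that*
$$\mathbb EK(y,H)\le1,\qquad s(h):=\mathbb EK(Y,h)\in\{0\}\cup[\tfrac12,1],\qquad\mathbb EK\ge1-C/n,$$
$$\mathbb E_H\big|\mathbb E_Y[YK(Y,H)]\big|^2\le C(\ln k)/n.$$

*Proof.* Note that $cn\le3Z$, so $n\le k^C$.

*Step 1: moments.* Expand moments in cumulants and use Lemma 3(b). Only cumulants of order at least 3 occur in $\mathbb EY^{[j]}$. This gives
$$|\mathbb EY^{\otimes j}|^2,\ |\mathbb EH^{\otimes j}|^2\le Cn^{\lfloor j/2\rfloor},\qquad|\mathbb EY^{[j]}|^2\le Cn^{\lfloor j/3\rfloor},\qquad\big|\mathbb E[Y\otimes Y^{[j]}]\big|^2\le Cn^{\lfloor(j+1)/2\rfloor}.\tag{3}$$
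In particular, $\mathbb E\langle Y,H\rangle^j\le Cn^{j/2}$.

The tensor $H^{\otimes j}$ is the symmetrization of $\sum_i\binom ji\mathbb EH^{\otimes(j-i)}\otimes A_i^H$, and $Y^{[j]}$ has the analogous expansion. By Lemma 3(a),
$$\mathrm{Var}\langle T,H^{\otimes j}\rangle\le Cn^{\lfloor(j-1)/2\rfloor}|T|^2,\qquad\mathbb E\langle T,Y^{[j]}\rangle^2\le Cn^{\lfloor j/3\rfloor}|T|^2.\tag{4}$$
The function $q(h)=h^\top(\mathrm{Cov}\,Y)h$ has mean of order $n$ and variance at most $Cn$. Call $h$ *good* if $q(h)$ is within a factor 2 of its mean. This fails with probability at most $C/n$.

*Step 2: a local expansion.* Fix a smooth even probability density supported in $[-1,1]$, and rescale it to a density $\varphi$ on $[-\sqrt k,\sqrt k]$. Write $\varphi(x)=\int\hat\varphi(\xi)e^{i\xi x}d\xi$. By the definition of Wick powers,
$$e^{i\xi\langle y,h\rangle}=e^{-\xi^2q(h)/2}\sum_j\frac{(i\xi)^j}{j!}\langle y^{[j]},h^{\otimes j}\rangle.\tag{5}$$
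Put $c_j(h)=\frac1{j!}\int\hat\varphi(\xi)(i\xi)^je^{-\xi^2q(h)/2}d\xi$. For good $h$ we have $c_0\ge c/\sqrt n$ and $|c_j/c_0|\le Cn^{-j/2}$, and $c_j=0$ for odd $j$. For a large constant $J$, define
$$K_0=\frac{\varphi(\langle y,h\rangle)}{c_0(h)},\qquad\Pi=\sum_{j<J}\frac{c_j(h)}{c_0(h)}\langle y^{[j]},h^{\otimes j}\rangle,\qquad R=K_0-\Pi$$
for good $h$. Let all three vanish for the other $h$.

Let $R_\xi$ be the part $j\ge J$ of (5). Suppose that $|g|,|g'|\le1$ and that $g'$ is supported on good points, where $e^{-\xi^2q/2}\le e^{-c\xi^2n}$. For $|\xi|\le k^{-1/4}$, put $t=c'(\xi^2+1/n)$. Apply Cauchy–Schwarz and Lemma 5, with $r=t^{1/6}$ for $Y$ and $r=t^{1/4}$ for $H$. If the constant $c'$ is small enough,
$$\big|\mathbb E\,g(Y)g'(H)R_\xi\big|\le C\big(|\xi|\,t^{-5/12}\big)^Je^{-c\xi^2n+Ctn}\le Ck^{-J/24}.$$

Next, $\langle y^{[j]},h^{\otimes j}\rangle$ is $q^{j/2}$ times a Hermite polynomial in $\langle y,h\rangle/\sqrt q$. Restricted to good $h$, its $L^4$-norm is at most $Cn^{j/2}$. Hence $R_\xi$, restricted likewise, has bounded $L^1$-norm for every $\xi$. Since $\int_{|\xi|>k^{-1/4}}|\hat\varphi|\le Ck^{-J}$, integration over $\xi$ shows that the integral operator $R$ has norm at most $C\sqrt n\,k^{-J/24}$ from $L^\infty$ to $L^1$. The same holds for its transpose.

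The function $R$ also satisfies $\|R\|_4\le C\sqrt n$. Interpolate between $L^1$ and $L^4$ and choose $J$ large. We obtain
$$\|Rg\|_2,\ \|R^\top g\|_2\le\|g\|_\infty/(Zn^2).\tag{6}$$

*Step 3: mixing and displacement.* By (3) and (4), the term of $\Pi$ with even $j\ge2$ has squared operator norm on $L^2$ at most $Cn^{-j+j/2+\lfloor j/3\rfloor}\le C/n$. Together with (6), this gives
$$\|K_0g-\mathbb Eg\|_2,\ \|K_0^\top g-\mathbb Eg\|_2\le C\|g\|_2/\sqrt n+\|g\|_\infty/n.\tag{7}$$

Regard $T=\mathbb E[Y\otimes Y^{[j]}]$ as a map from $j$-tensors to vectors. By (4), $\|T\|_{op}^2\le Cn^{\lfloor j/3\rfloor}$. Separating mean and variance, we get for even $j\ge2$
$$\mathbb E|T(H^{\otimes j})|^2\le Cn^{\lfloor j/3\rfloor+j/2}+Cn^{j/2-1}|T|^2\le Cn^{j-1}.$$
Furthermore, (6) bounds $\mathbb E_H|\mathbb E_Y[YR]|^2=\mathbb E[\langle Y,Y'\rangle R(Y,H)R(Y',H)]$ by $C/n$, where $Y'$ is an independent copy of $Y$. Therefore
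$$\mathbb E_H\big|\mathbb E_Y[YK_0]\big|^2\le C/n.\tag{8}$$

*Step 4: the marginals.* Put $u=K_01-1$ and $u'=K_0^\top1-\mathbb EK_0$. Both have $L^2$-norm at most $C/\sqrt n$. Let $\mathrm{cl}$ denote clipping to $[-1,1]$, so that $|x-\mathrm{cl}\,x|\le x^2$. By (7), the row means and the column means of
$$(1-\mathrm{cl}\,u(y))\,K_0(y,h)\,(1-\mathrm{cl}\,u'(h))$$
equal $(1-\mathrm{cl}\,u)(1+u)$ and $(1-\mathrm{cl}\,u')(1+u')$, up to $L^1$-errors $C/n$. So both are within $C/n$ of 1 in $L^1$.

Scale down every row whose mean exceeds 1 to mean 1, and then do the same for the columns. Finally, erase the columns whose mean is below $1/2$, and those with $K_0^\top1>2$. These operations remove mass at most $C/n$. The result is $K=a(y)K_0\,a'(h)$ with $0\le a,a'\le2$ and $\|a-1\|_2^2\le C/n$.

In a column that was not erased, Cauchy–Schwarz and (2) give
$$\big|\mathbb E_Y[Y(a-1)K_0]\big|^2\le C\ln k\cdot\mathbb E_Y[(a-1)^2K_0].$$
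The last factor has mean $\mathbb E[(a-1)^2(1+u)]\le C/n$. Together with (8), this proves the displacement bound. □

**Lemma 8.** *Let $X$, with law $\mu$, be as in Lemma 6(II), and let $\mu(A)\ge k^{-C}$. Then there are $x_1,\dots,x_k\in A$, not necessarily distinct, with $|\langle x_i,x_j\rangle|\le k^{1/2+\alpha}$ for $i\ne j$.*

*Proof.* We run a random process on $2k$ sites. Site $j$ carries a law $\nu_j$, initially $\mu(\cdot|A)$, with covariance $\Sigma_j$ and mean $m_j=a_j+b_j$. Initially $b_j=0$. Let $L=C_0k\ln k$ for a large constant $C_0$. A site *dies* as soon as $\mathrm{KL}(\nu_j\|\mu)>L$ or $|b_j|>1$. Round $i=1,\dots,2k$ has two parts.

1. *Refinement.* One after another, the living sites $j\ge i$ replace $\nu_j$ by a random component from Lemma 2(a) with $K=4$. The change of the mean is added to $a_j$.
2. *Drawing.* If site $i$ is alive, draw $x_i=m_i+y_i$ from $\nu_i$. The data of site $i$ then remain fixed. Each living site $j>i$ applies Lemma 7 to the centered versions of $\nu_j$ and $\nu_i$, both scaled by $1/4$. With probability $s(y_i/4)$, it reweights $\nu_j$ by $K(\cdot,y_i/4)/s(y_i/4)$ and adds the change of the mean to $b_j$. Otherwise it dies.

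**Claim 1.** Lemma 7 is applicable at every drawing.

By (T) and 8-regularity, every law $\nu$ with mean $m$ satisfies
$$|m|^2\le W_2^2(\tilde\nu,\tilde\mu)\le\mathrm{KL}(\nu\|\mu).\tag{9}$$
Let $\nu$ be the law of a living site after its refinement. It is concentrated by Lemma 2(c). Also $W_2(\tilde\nu,\Gamma)\le\sqrt L+\sqrt{e(X)}\le C\sqrt n$. Centering does not increase this distance, so (1) gives the required bound on $e$.

For centered vectors, $|\mathbb E[\Xi U^\top]|\le\|\Xi\|_2\|\mathrm{Cov}\,U\|_{op}^{1/2}$. Applied twice to an optimal coupling of $\tilde\nu$ and $\tilde\mu$, this gives $|\mathrm{Cov}\,\nu-\mathrm{Cov}\,\mu|\le4\sqrt L=o(\sqrt n)$. Hence $\langle\Sigma_i,\Sigma_j\rangle\ge n/2$.

**Claim 2.** Each site dies with probability at most $1/4$.

Put
$$\Psi(\nu)=\mathrm{KL}(\nu\|\mu)-4\,\mathrm{KL}(\tilde\nu\|\tilde\mu)\ge\tfrac12\mathrm{KL}(\nu\|\mu).$$
Any decomposition $\nu=\mathbb E\nu_W$ satisfies $\mathbb E\Psi(\nu_W)=\Psi(\nu)+I(x;W)-4I(x+G;W)$, where $x\sim\nu$. Thus a refinement does not increase $\Psi$ in expectation.

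Since the row means of $K$ are at most 1, a drawing also decomposes $\nu_j$, with one remainder component for death. The other components have density at most $k^C$, so $I(x;W)\le C\ln k$. The expected increase of $\Psi(\nu_j)$ during the whole process is therefore at most $Ck\ln k$. For large $C_0$, the threshold $L$ is exceeded with probability at most $1/5$.

The probability of dying by a failed reweighting is at most $Ck/n=o(1)$. The increments of $b_j$ have conditional second moment at most $C(\ln k)/n$. Their conditional mean is $-4\,\mathbb E[Y(1-\mathbb E_HK)]$, which has norm at most $C\sqrt{\ln k}/n$ by (2). By Doob's inequality, $|b_j|$ exceeds 1 with probability $o(1)$.

**Claim 3.** Fix $i<j$, and stop the process when one of these two sites dies. The final value of $N=\langle a_i,a_j\rangle$ satisfies $\mathbb E|N|^p\le Ck(L\ln k)^{p/2}$ for every fixed even $p$.

The vectors $a_i,a_j$ are martingales that never move simultaneously. So $N$ is a martingale, and by (9) it starts in $[0,C\ln k]$. Before stopping, $|a_i|,|a_j|\le2\sqrt L$. Moreover, $\nu_i$ and $\nu_j$ have density at most $k^C$ with respect to concentrated laws. By (2), their covariances have operator norm at most $C\ln k$. By (2) and Jensen's inequality, each increment of $N$ has conditional $p$-th moment at most $C(L\ln k)^{p/2}$.

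To bound the sum of the conditional variances, consider $Q=a_i^\top\Sigma_ja_i$, set to zero upon stopping. We have $0\le Q\le CL\ln k$. In conditional expectation, $Q$ changes as follows:

- A refinement of $j$ lowers $Q$ by at least the conditional variance of the increment of $N$.
- A drawing does not raise $Q$, because it decomposes $\nu_j$ and leaves $a_i$ unchanged.
- A refinement of $i$ raises $Q$ by at most $C\ln k$ times the expected squared increment of $a_i$.

At any time, the expected sum of the future squared increments of $a_i$ is at most the expected final value of $|a_i|^2$. This is at most $CL$. Indeed, $|a_i|^2\le4L$ unless site $i$ dies in a refinement. In that case $|a_i|^2\le4\Psi(\nu_i)+2$ by (9), and the proof of Claim 2 bounds the conditional expectation of the final $\Psi(\nu_i)$ by $L+Ck\ln k$.

The same argument applies with $i$ and $j$ exchanged. Let $V_t$ be the conditional variance of the increment of $N$ at step $t$. We have shown that $\sum_{t'\ge t}V_{t'}$ has expectation at most $CL\ln k$, given the history before step $t$. Conditioning successively on the largest index yields
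$$\mathbb E\Big(\sum_tV_t\Big)^r\le r!\;\mathbb E\sum_{t_1\le\dots\le t_r}V_{t_1}\cdots V_{t_r}\le r!\,(CL\ln k)^r.$$
Claim 3 now follows from (F5).

By Claim 2, at least $k$ sites survive with probability at least $1/2$. Let $i<j$ survive, and let $m'_j$ be the mean of site $j$ just before $x_i$ was drawn. With $m_i,m_j$ denoting the final means,
$$\langle x_i,x_j\rangle=\langle y_i,x_j-m'_j\rangle+\langle y_i,m'_j\rangle+\langle m_i,y_j\rangle+\langle m_i,m_j\rangle.$$
The first term has absolute value at most $16\sqrt k$, since supports only shrink. The next two are conditionally subgaussian with variance parameter $4L$. The last differs from $\langle a_i,a_j\rangle$ by at most $2\sqrt L+1$. By Claim 3 with large $p$, the probability that both sites survive and $|\langle x_i,x_j\rangle|>k^{1/2+\alpha}$ is at most $k^{-3}$. A union bound completes the proof. □

*Proof of the upper bound in Theorem 2.* We first assume that $k$ is large and $k\ge\tau^{-\alpha}$. We show that $\ln|P|>3Z$ suffices, where $Z=k^{1/2+4\alpha}/\tau$.

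Replace each $f\in P$ by $\sqrt{Z/2}\,(f,e_f)$, where the $e_f$ are new orthonormal vectors. Squared norms are now at most $Z$, and distances are at least $\sqrt Z$. We need a $(Z\tau/2)$-equicorrelated set.

Apply Lemma 6 with a large even $J$, and put $a=\mathbb Ef$. At most one point has distance less than $\sqrt Z/2$ from $a$. The other points have total mass at least $1/Z$. Among them, choose a set $A$ of mass at least $\tau/(17Z)$ on which $\langle a,f\rangle$ varies by at most $Z\tau/8$.

We claim that there are $f_1,\dots,f_k\in A$ with
$$|\langle f_i-a,f_j-a\rangle|\le256\rho^{-2}k^{1/2+\alpha}\le Z\tau/8\qquad(i\ne j).$$
In case (II), this is Lemma 8. In case (I), independent copies $X,X'$ satisfy $\mathbb E\langle X,X'\rangle^J=|\mathbb EX^{\otimes J}|^2\le Ck^{(1+\alpha)J/2}$. So $|\langle X,X'\rangle|>k^{1/2+\alpha}$ has probability at most $Ck^{-\alpha J/2}$. For large $J$, independent samples conditioned on $A$ work.

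The $f_i$ are distinct, because $|f_i-a|^2\ge Z/4$. The identity
$$\langle f_i,f_j\rangle=\langle f_i-a,f_j-a\rangle+\langle a,f_i\rangle+\langle a,f_j\rangle-|a|^2$$
shows that they are $(Z\tau/2)$-equicorrelated.

The initial assumptions can be met by enlarging $k$ by a factor of at most $C\tau^{-\alpha}$. Taking $\alpha\le\delta/5$ finishes the proof. □

**Lemma 9.** *For all large $m$ and all $\ell\ge1$, there is a $(1/8)$-separated concept class with $\ln|\mathcal F|\ge c\ell m$ and the following property. There are no $16m+1$ distinct members $f_i$ and reals $u_i$ such that*
$$|2\ell\langle f_i,f_j\rangle-u_i-u_j|\le1/(16\sqrt m)\qquad(i\ne j).$$

*Proof.* A random choice gives a code $\mathcal C\subseteq\{\pm1\}^m$ of size $e^{cm}$ with $|\langle z,z'\rangle|\le m/16$ for distinct codewords. A random instance consists of uniform $t\in\{1,\dots,2\ell\}$, uniform $s\in\{1,\dots,m\}$, and independent uniform signs $\sigma_v$, one for each word $v$ over $\mathcal C$ of length at most $\ell$. For $w\in\mathcal C^\ell$, put
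$$f_w=\sigma_{w_1\dots w_{t-1}}\,w_t(s)\ \text{ if }t\le\ell,\qquad f_w=\sigma_w\ \text{ otherwise.}$$
If $w$ and $w'$ first differ at position $t$, then $2\ell\langle f_w,f_{w'}\rangle=t-1+\langle w_t,w'_t\rangle/m$. In particular, the correlation is at most $1/2$.

Suppose that $f_i,u_i$ exist, and let $t_{ij}$ be the position where the words of $f_i$ and $f_j$ first differ. Then $|t_{ij}-1-u_i-u_j|\le1/8$. By integrality, $t_{12}+t_{34}=t_{13}+t_{24}$ for any four members.

Number the members so that $t=t_{12}$ is maximal. Suppose that two members, say 3 and 4, do not share the first $t-1$ letters with 1 and 2. Then $t_{13},t_{24}<t$ and $t_{34}\ge\min(t_{13},t_{24})$, which contradicts the identity. Hence $16m$ members share these letters, and their $t$-th letters $z_i$ are distinct.

For these members, put $u'_i=u_i-(t-1)/2$. Then $|u'_i+u'_j|\le1/8$ for $i\ne j$, so $|2u'_i|\le3/8$. The symmetric matrix $M_{ij}=\langle z_i,z_j\rangle/m-u'_i-u'_j$ has rank at most $m+2$. Its diagonal entries lie in $[5/8,11/8]$, and the others have absolute value at most $1/(16\sqrt m)$. Thus its rank is at least $(\mathrm{tr}M)^2/|M|^2\ge3m$, a contradiction. □

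*Proof of the lower bounds in Theorems 1 and 2.* For Theorem 2, take $m=\lfloor(k-1)/16\rfloor$, $\ell=\lfloor1/(16\tau\sqrt m)\rfloor$ and constant $u_i$.

For Theorem 1, take $m=\lfloor d/16\rfloor$ and $\ell=\lfloor d/(32\sqrt m)\rfloor$. The choice $u_i=2\ell\langle f_i,g\rangle-\ell\langle g,g\rangle$ shows that $\mathrm{SQDim}_{\mathcal F-g}\le d$ for every shift $g$. □

*Proof of Corollary 1.* For the lower bound, take the class from Theorem 1 and let the oracle round to multiples of $2\tau$. Each query has at most $2+1/\tau$ answers, and distinct targets require distinct transcripts.

For the upper bound, $\mathcal F$ is $\varepsilon'$-separated for some $\varepsilon'>0$, and then $\mathrm{SQDim}^*_{\mathcal F}(1-\varepsilon')=d$. Hence $\ln|\mathcal F|\le C_\delta d^{3/2+\delta}$. By Lemma 1, no $k=4d+1$ members are $(1/k)$-equicorrelated. It suffices to find one query that either finishes the task or shrinks the version space $\mathcal F'$ by a constant factor.

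For $h\in\mathcal F'$, let $c(h)$ be a median of $\langle h,f\rangle$ over $f\in\mathcal F'$. If some $c(h)$ exceeds $1-\varepsilon/2$, the query $h$ with tolerance $\varepsilon/4$ either certifies $h$ as a hypothesis or halves $\mathcal F'$.

Otherwise, put $t=\varepsilon/(4k)$. Choose a maximal sequence $h_1,\dots,h_q\in\mathcal F'$ with $|\langle h_i,h_j\rangle-c(h_i)|\le t$ for $i<j$. Its members are distinct. Sorting the medians into $4k$ intervals of length $1/(2k)$ shows that $q<4k^2$.

By maximality, every $f\in\mathcal F'$ deviates from some median $c(h_i)$ by more than $t$. So at least half of all pairs $(f,f')$ satisfy $|\langle h_i,f-f'\rangle|>t$ for some $i$. The random sum $h=\sum_i\pm h_i$ separates such a pair by more than $t$ with probability at least $1/2$, and $\mathbb E\langle h,h\rangle=q$. Therefore some $h$ of norm at most $8k$ separates an eighth of all pairs. The query $h/(8k)$ with tolerance $t/(16k)$ leaves no separated pair in the version space. It thus shrinks $\mathcal F'$ by the factor $\sqrt{7/8}$. □

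In summary, the largest possible value of $\ln\mathrm{PNum}_{\mathcal F}(1/8)$ for classes of strong SQ dimension at most $d$ lies between
$$c\,d^{3/2}\qquad\text{and}\qquad C_\delta\,d^{3/2+\delta}.$$
We do not know whether the factor $d^\delta$ can be made polylogarithmic. We also leave open whether the upper bound in Corollary 1 holds at tolerance of order $1/d$, or with the dimension evaluated at accuracy $1-c\varepsilon$ instead of 1.
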